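\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\bp}{\mathbf P}
\newcommand{\cb}{\mathcal B}
\newcommand{\cac}{\mathcal C}
\newcommand{\cv}{\mathcal V}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp drift regularity for pathwise relaxed control]{Sharp Drift Regularity for Pathwise Relaxed Control with Additive Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In pathwise control the control is selected once the noise is known, so the state equation has to be uniquely solvable for all admissible controls at once. Chakraborty, Honnappa and Tindel obtain this for Lipschitz drifts and relaxed controls that are $\ep$-H\"older in Wasserstein distance. We determine how far the Lipschitz assumption can be lowered when the noise is an additive fractional Brownian motion and the action set is $[0,1]^k$. The drift may depend on time, and is a Lipschitz function of the action with values in $\cac^\beta$, $0<\beta<1$. We find an explicit exponent above which simultaneous uniqueness holds almost surely, and below which it fails almost surely for some drift. The critical case is left open. Counterexamples exist for every additive noise of the same H\"older regularity. For measurable controls the exponent is $1$. For $\ep>1/2$ it depends on $k$ and exceeds the exponent for ordinary controls. For instance, for Brownian noise and relaxed controls that are constant in time it equals $k/(3k+2)$, whereas every $\beta>0$ suffices for constant ordinary controls.
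\end{abstract}

\maketitle

\section{Introduction}

This note is about the smoothness that a drift must have in order for a pathwise relaxed control problem to make sense. We work in the framework of Chakraborty, Honnappa and Tindel \cite{CHT}, with additive noise, horizon $1$ and action set $U=[0,1]^k$. Given a continuous path $\zeta$ in $\R^m$ with $\zeta_0=0$ and a curve $\gamma$ of probability measures on $U$, the state solves
\begin{equation}\label{eq:state}
x_t=y+\int_0^t b^\gamma(s,x_s)\,ds+\zeta_t,
\qquad b^\gamma(s,x)=\int_U b(s,x,a)\,\gamma_s(da).
\end{equation}
With $x$ started from $y$ at time $s$, the value of the control problem is
\begin{equation}\label{eq:value}
V(s,y)=\sup_\gamma\Big\{\int_s^1F(t,x_t,\gamma_t)\,dt+G(x_1)\Big\}.
\end{equation}
In the first version of \cite{CHT}, and in its sequel \cite{ACHT}, the supremum runs over
\[
\cv^{\ep,L}=\{\gamma:\ W_2(\gamma_s,\gamma_t)\le L|t-s|^\ep\ \text{ for all } s,t\}.
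\]
We use this notation for $0<\ep\le1$. Exponents $\ep>1$ force $\gamma$ to be constant, and we write $\cv^{\infty,L}$ for the constant controls. We write $\cv^{0,L}$ for all measurable controls, which is the class used in the revised version of \cite{CHT}. A control of the form $\gamma_t=\delta_{a_t}$ is called \emph{ordinary}.

The theory in \cite{CHT} rests on unique solvability of the state equation for every control \cite[Corollary 3.11]{CHT}. That result asks very little of $b$ in time, but it asks for Lipschitz continuity in space. The main example there is fractional Brownian motion (fBm), which is known to restore uniqueness for much rougher drifts. One may thus hope for a large improvement. However, the known null sets depend on the drift $b^\gamma$, while an optimizer in \eqref{eq:value} depends on the whole path $\zeta$. What is needed is a single null set for all controls. We study this question for the following coefficients, where $\|\cdot\|_\beta$ is the supremum norm plus the $\beta$-H\"older seminorm on $\R^m$.

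\begin{hypothesis}\label{hyp:b}
We have $0<\beta<1$. The function $b:[0,1]\times\R^m\times U\to\R^m$ is deterministic and continuous, and for some $K$ and all $t,a,a'$,
\[
\|b(t,\cdot,a)\|_\beta\le K,\qquad \|b(t,\cdot,a)-b(t,\cdot,a')\|_\beta\le K|a-a'|.
\]
\end{hypothesis}

The answer involves two exponents. With the convention $1/\infty=0$, set
\begin{equation}\label{eq:exponents}
\beta_c(\alpha,e)=\max\Big\{1-\frac e\alpha,\ 1-\frac1{2\alpha}+\frac1{2(1+e)}\Big\},
\qquad
e(\ep,k)=\begin{cases}\ep,&\ep\le\frac12,\\[3pt]
\dfrac{k+2}{2(k+1/\ep)},&\ep>\frac12.\end{cases}
\end{equation}

\begin{theorem}\label{thm:lower}
Let $m,k\ge1$, $\alpha\in(0,1)$, $\ep\in[0,1]\cup\{\infty\}$ and $0<\beta<\beta_c(\alpha,e(\ep,k))$. Let $\zeta$ be any process with almost surely $\alpha$-H\"older paths. Then there is a drift $b$ satisfying Hypothesis \ref{hyp:b}, smooth for $t>0$, such that almost surely the following holds: for every $y\in\R^m$ and $L>0$ there is $\gamma\in\cv^{\ep,L}$ for which \eqref{eq:state} has more than one solution.

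If $\ep\le1$ and $0<\beta<\beta_c(\alpha,\ep)$, the same statement holds with an ordinary control.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\zeta$ be an $m$-dimensional fBm with Hurst parameter $H\in(0,1)$, and let $\ep\in(0,1]\cup\{\infty\}$. Assume Hypothesis \ref{hyp:b} with $\beta>\beta_c(H,e(\ep,k))$. Then almost surely, for all $L$, all $\gamma\in\cv^{\ep,L}$ and all initial times and points, the state equation has exactly one solution. It is locally Lipschitz in the initial point, uniformly in time, in the initial time and in $\gamma\in\cv^{\ep,L}$.

For the ordinary controls in $\cv^{\ep,L}$ it is enough that $\beta>\beta_c(H,\ep)$ if $\ep\le1$, and that $\beta>1-\frac1{2H}$ if $\ep=\infty$.
\end{theorem}

Since fBm is $\alpha$-H\"older for every $\alpha<H$, the two theorems match. Let us single out three consequences.

\begin{enumerate}[wide,labelindent=0pt,label=\textnormal{(\roman*)}]
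\setlength\itemsep{.08in}
\item For measurable controls $\beta_c=1$. No additive H\"older noise allows the Lipschitz assumption to be replaced by a H\"older one. The Lipschitz bound on $V$ is then lost as well, for a suitable reward depending on the path (Proposition \ref{prop:value}).

\item For H\"older controls and fBm the assumption can be weakened. Above $\beta_c$, and for Lipschitz rewards, optimal controls exist and $V$ is locally Lipschitz in space (Corollary \ref{cor:value}).

\item Relaxation raises the exponent exactly when $\ep>1/2$, by an amount that depends on the dimension of the action set. For Brownian motion the thresholds within $0<\beta<1$ are as follows.
\[
\begin{array}{c|c|c|c|c}
&\text{measurable}&0<\ep\le\frac12&\text{Lipschitz}&\text{constant}\\[2pt]\hline
\text{ordinary}&1&\max\{1-2\ep,\frac1{2+2\ep}\}&\frac14&0\\[4pt]
\text{relaxed}&1&\max\{1-2\ep,\frac1{2+2\ep}\}&\frac{k+1}{3k+4}&\frac k{3k+2}
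\end{array}
\]
Thus it can happen that, almost surely, every constant action gives a unique trajectory while some constant mixture of actions does not. For $\ep>1/2$ our bad controls have densities between $1/2$ and $3/2$, so that bounded entropy is no protection.
\end{enumerate}

The following picture, which is not used in the proofs, explains \eqref{eq:exponents}. The part of the drift at scale $r$ has gradient $r^{\beta-1}$, and the noise decorrelates it in time $\tau=r^{1/H}$. A control of regularity $e$ can follow the sign of this gradient with amplitude $\tau^e$. It can also move the state by $r$ in time $h=r^{1/(1+e)}$, and so select a favorable fluctuation, of relative size $\sqrt{\tau/h}$. The two terms in $\beta_c$ mark where $r^{\beta-1}\tau^e$ and $r^{\beta-1}\sqrt{\tau/h}$ blow up. Finally, a measure can store many instructions, which a time dependent drift reads one after the other. This is why a relaxed control can act like a rougher ordinary one.

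Let us now discuss earlier work. For one fixed drift, almost sure uniqueness is due to Davie \cite{Davie} for Brownian motion and bounded drifts. For fBm it holds when $\beta>1-\frac1{2H}$, by Catellier and Gubinelli \cite{CG} and the extensions \cite{GGu,GGe}. Hess-Childs and Rowan \cite{HR} recently gave planar examples showing that this exponent is sharp for $H\ge1/2$. Theirs is the construction closest to ours. We take from it the plan of doubling a separation scale by scale, using a random drift independent of the noise and central limit scaling. What we add is the selection of fluctuations by a controller. It produces nonuniqueness already in dimension one, and in a range of $\beta$ where each fixed drift is well posed.

On the positive side, \cite{CG} obtains uniqueness without Girsanov's theorem when $\beta>\frac32-\frac1{2H}$. It also shows that an $s$-H\"older perturbation of the noise, $\frac12\le s<1$, costs at most $\frac1{2s}$ derivatives of averaging \cite[Theorem 1.6]{CG}. Corollary \ref{cor:additive} below shows that for $s>1$ this is the exact cost for uniqueness. Arbitrary path dependent drifts can cancel the noise altogether \cite[Remark 3]{GGu}. We are not aware of a published sharp threshold for a family of controls. We deduce Theorem \ref{thm:upper} from a criterion valid for general families of drifts, in terms of their metric entropy (Theorem \ref{thm:entropy}). Entropy of balls of paths and comparison with a flow were used for a single drift by Shaposhnikov \cite{Sh}. The conditioning in Lemma \ref{lem:avg} follows \cite{Ger,GGe}. The dependence on $k$ comes from two classical tools, Kashin representations \cite{Ka,LV} and Maurey's sampling method \cite{Pi}. The value $e(\infty,k)=\frac12+\frac1k$ is the familiar entropy exponent of convex hulls \cite{Carl}.

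Our results have the following limits. We treat neither $\beta=\beta_c$, nor $\beta\le0$, nor multiplicative noise. The drifts in the counterexamples depend on time, as \cite{CHT} allows. We make no claim about uniqueness of viscosity solutions.

Section \ref{sec:prelim} collects standard tools. Theorem \ref{thm:lower} is proved in Section \ref{sec:lower}, and Theorem \ref{thm:upper} in Section \ref{sec:upper}.

\begin{notation}
We set $r_j=2^{-j}$. Positive constants $c,C$ may change from one occurrence to the next, and never depend on $j$. The length of an interval $I$ is $|I|$. The subgaussian norm of a random variable is $\|\cdot\|_{\psi_2}$. The entropy of a set at scale $u$ is the logarithm of the number of balls of radius $u$ needed to cover it.
\end{notation}

\section{Preliminary notions}\label{sec:prelim}

The facts recalled here will only be needed in Section \ref{sec:upper}.

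\subsection{Frequency blocks and fractional noise}
Let $(\Delta_j)_{j\ge0}$ be Littlewood--Paley blocks on $\R^m$ and $S_n=\sum_{j\le n}\Delta_j$. For $j\ge1$ the spectrum of $\Delta_jf$ lies in $\mathcal A_j=\{2^{j-1}\le|\xi|\le2^{j+1}\}$. For $0<\beta<1$ and $l=0,1,2$ we have
\begin{equation}\label{eq:LP}
\|\nabla^l\Delta_jf\|_\infty\le Cr_j^{\beta-l}\|f\|_\beta,\qquad
\|S_nf\|_\beta\le C\|f\|_\beta,\qquad
\|f-S_nf\|_\infty\le Cr_n^\beta\|f\|_\beta .
\end{equation}
If $g$ is bounded with spectrum in $\mathcal A_j$, and $p_v$ is the centered Gaussian density with covariance $v\,\mathrm{Id}$, then
\begin{equation}\label{eq:heat}
\|\nabla g\|_\infty\le Cr_j^{-1}\|g\|_\infty,\qquad
\|p_v*g\|_\infty\le C\exp(-cv/r_j^2)\|g\|_\infty .
\end{equation}
See \cite[Chapter 2]{BCD}. We realize an fBm $B$ through its moving average representation, and write $\E_v$ for conditioning on the past $\mathcal F_v$ of the underlying Wiener process. For $v<t$, the vector $B_t-\E_vB_t$ is then Gaussian and independent of $\mathcal F_v$, with covariance $c_H(t-v)^{2H}\mathrm{Id}$.

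\subsection{Flows}
Let $f$ and $\nabla f$ be bounded and continuous, and let $\Phi^f_{uv}$ be the flow of $\dot\theta_t=f(t,\theta_t+B_t)$. For any $\cac^1$ path $\vartheta$, differentiating $t\mapsto\Phi^f_{tv}(\vartheta_t)$ gives
\begin{equation}\label{eq:AG}
\vartheta_v-\Phi^f_{uv}(\vartheta_u)=\int_u^v\nabla\Phi^f_{tv}(\vartheta_t)\big[\dot\vartheta_t-f(t,\vartheta_t+B_t)\big]dt .
\end{equation}
Jacobians will be bounded by the following lemma, in which $[\cdot]_\rho$ is the H\"older seminorm in time.

\begin{lemma}\label{lem:young}
For $\rho\in(\frac12,1)$ there is $c_\rho\in(0,\frac12]$ with the following property. Let $A$ be a $\cac^1$ matrix path on an interval of length at most $\ell$, with $[A]_\rho\le M$ and $M\ell^\rho\le c_\rho$. If $\dot Y=\dot AY$ and $Y$ starts from the identity, then $[Y]_\rho\le2M$.
\end{lemma}

\begin{proof}
Young's inequality gives $[Y]_\rho\le M\|Y\|_\infty+CM\ell^\rho[Y]_\rho$. Moreover $\|Y\|_\infty\le1+\ell^\rho[Y]_\rho$. It suffices to take $c_\rho=1/(2+2C)$.
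\end{proof}

\subsection{Entropy and chaining}
For $s>0$, a ball of $\cac^s([0,1])$ has entropy at most $Cu^{-1/s}$ at scale $u\le1$ in the uniform norm \cite{KT}. We shall also use the truncated form of Dudley's bound.

\begin{lemma}\label{lem:chain}
For $1\le p\le P$, let $Z_p$ be a random linear form on a normed space, with $|Z_p(g)|\le\|g\|$ and $\|Z_p(g)\|_{\psi_2}\le\kappa\|g\|$. Let $\mathcal G_p$ be a subset of the ball of radius $K$, with entropy at most $\mathcal E(u)$ at scale $u$, where $\mathcal E$ is finite and nonincreasing. Then for $0<u_0\le K$,
\[
\E\max_{p\le P}\sup_{g\in\mathcal G_p}|Z_p(g)|
\le C\Big(u_0+\kappa K\sqrt{\log 2P}+\kappa\int_{u_0}^K\sqrt{\mathcal E(u)}\,du\Big).
\]
\end{lemma}

\begin{proof}
Chain from $0$ along nets of mesh $u_i=2^{-i}K$, as long as $u_i\ge2u_0$. Level $i$ has at most $P\exp(2\mathcal E(u_i))$ links, each of norm at most $3u_i$. Its expected maximum is thus at most $C\kappa u_i(\log2P+\mathcal E(u_i))^{1/2}$. We sum over $i$, and bound the remainder by $4u_0$ using $|Z_p(g)|\le\|g\|$.
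\end{proof}

\section{Controls that destroy uniqueness}\label{sec:lower}

In this section we take $m=1$. This is enough, since in general the drift can be made to involve the first coordinate only.

\begin{notation}\label{not:epoch}
The $j$-th \emph{epoch} is $E_j=[t_{j+1},t_j]$, where $t_j=1/j$. Its length is $\ell_j=1/(j(j+1))$. An exponent $\alpha'<\alpha$ will be chosen in each construction. On $E_j$ we write $r=r_j$ and $\tau=r^{1/\alpha'}$, and a \emph{step} is an interval of length $\tau$. We fix a nonnegative $\chi\in\cac_c^\infty(0,1)$ with integral $1$, and set $\chi_S(t)=\chi((t-\min S)/|S|)$ for an interval $S$.
\end{notation}

Observe that an $\alpha$-H\"older path oscillates by $o(r)$ on a step as $j\to\infty$. All constructions are made for large $j$. The functions defined epoch by epoch are set to zero on the remaining epochs and at $t=0$.

\subsection{Doubling a separation}
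We first reduce nonuniqueness to a statement about one epoch.

\begin{lemma}\label{lem:glue}
Fix a continuous path $\zeta$. For $j\ge j_0$, let $P_j$ be a compact metric space and let $f_j(p;t,x)$ be continuous on $P_j\times E_j\times\R$, and bounded uniformly in $j$. Suppose that for every $j\ge j_0$ and $x\in\R$ there is $p\in P_j$ such that the equation $dx_t=f_j(p;t,x_t)dt+d\zeta_t$ has solutions on $E_j$, issued from $x+r_{j+1}$ and $x$, whose difference at time $t_j$ is $r_j$.

Then for every $y$ there are $p_j\in P_j$ such that the equation with drift $f_j(p_j;\cdot)$ on $E_j$ has two solutions $x,x'$ on $[0,t_{j_0}]$ with $x_0=x'_0=y$ and $x'_{t_j}-x_{t_j}=r_j$ for all $j\ge j_0$.
\end{lemma}

\begin{proof}
For $n\ge j_0$, set $x^n=y+\zeta$ and $x'^n=y+r_{n+1}+\zeta$ on $[0,t_{n+1}]$. Continue these paths by applying the assumption on $E_n,\dots,E_{j_0}$, with parameters $p^n_j$. The paths $x^n-\zeta$ and $x'^n-\zeta$ are uniformly Lipschitz. Along a subsequence they converge uniformly, and each $p_j^n$ converges. The limits start from $y$, solve the equation on every epoch and have the required differences. Since the drift is bounded, they solve it from time $0$.
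\end{proof}

Next we compute the effect of one oscillating step.

\begin{lemma}\label{lem:step}
Let $\omega$ be continuous and of constant sign on a step $S$, and assume that $\mu=\int_S\omega$ satisfies $|\mu|\le1$. Let $\Psi_\xi$ be the solution map over $S$ of $dx_t=r\,\omega(t)\sin(x_t/r+\xi)\,dt+d\zeta_t$. For $z>0$, the ratio $Q=(\Psi_\xi(x+z)-\Psi_\xi(x))/z$ satisfies $|\log Q|\le|\mu|$ and
\begin{equation}\label{eq:step}
Q=1+\mu\Big[\frac{\sin(z/2r)}{z/2r}\cos\Big(\frac{x+z/2}r+\xi\Big)+O\big(|\mu|+r^{-1}\operatorname{osc}_S\zeta\big)\Big].
\end{equation}
For $z\le2r$, the factor in front of the cosine is at least $4/5$.
\end{lemma}

\begin{proof}
If $x_t<x'_t$ are the two solutions, then
\[
\log Q=\int_S\omega(t)\int_0^1\cos\Big(\frac{x_t+\lambda(x'_t-x_t)}r+\xi\Big)d\lambda\,dt .
\]
Each solution moves by at most $r|\mu|+\operatorname{osc}_S\zeta$. Replace both by their initial values, integrate in $\lambda$ and exponentiate. The last assertion holds because $\sin1>4/5$.
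\end{proof}

\subsection{Acting on the sign of the drift}
The first term in $\beta_c$ comes from an explicit drift, which works for all H\"older paths at once.

\begin{proposition}\label{prop:sign}
Let $0<\ep\le1$ and $0<\beta<1-\ep/\alpha$. There is $g$, smooth for $t>0$ and with $\|g(t)\|_\beta\to0$ as $t\to0$, such that $b(t,x,a)=(a_1-\frac12)g(t,x)$ has the following property. For every $\alpha$-H\"older path $\zeta$ and all $y$ and $L>0$, some ordinary control in $\cv^{\ep,L}$ gives two solutions of \eqref{eq:state} with $x'_{t_j}-x_{t_j}=r_j$ for all large $j$.
\end{proposition}

\begin{proof}
Choose $\alpha'<\alpha$ with $\beta<1-\ep/\alpha'$. Place $\lfloor\ell_j/2\tau\rfloor$ pairs of consecutive steps in $E_j$. On a step $S$ set
\[
g(t,x)=j^4\tau^{-\ep}r\,\chi_S(t)\sin(x/r+\xi_S),
\]
where $\xi_S=0$ on the first step of a pair and $\xi_S=\pi/2$ on the second. Elsewhere $g=0$. On $E_j$ we have $\|g(t)\|_\beta\le Cj^4r^{1-\beta-\ep/\alpha'}$, which tends to $0$.

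We use the actions $a_1=\frac12+u_t$, the other coordinates being constant. Here $u_t=j^{-1}\tau^\ep p_S\chi_S(t)$ on the steps of the epochs $j\ge j_0$, with $p_S\in[-1,1]$, and $u_t=0$ elsewhere. Since $u$ vanishes at the ends of each step, $\|u\|_\infty+[u]_\ep\le C/j_0$. The control is thus admissible for large $j_0$.

Lemma \ref{lem:step} applies with $\mu=j^3\tau p_S\int\chi^2$, and $\int\chi^2\ge1$. Suppose that the separation is $z\le r$ at the beginning of a pair. If the cosine in \eqref{eq:step} has modulus at least $1/\sqrt2$, take $p_S$ equal to its sign on the first step and $p_S=0$ on the second. Otherwise take $p_S=0$ on the first step. The cosine for the second step then has modulus at least $1/\sqrt2-o(1)$, and we use its sign. In both cases the separation is multiplied by at least $1+j^3\tau/2$, for large $j$.

Since $j^3\ell_j\to\infty$, a separation $r/2$ reaches $r$ within the epoch. On the step where this happens we reduce $|p_S|$ so as to land exactly at $r$, and afterwards we take $p_S=0$. Lemma \ref{lem:glue} concludes.
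\end{proof}

\subsection{Acting on the position}
For the second term in $\beta_c$, the control will only translate the state. Fix $e'>0$ and $\alpha'<\alpha$ such that
\begin{equation}\label{eq:eprime}
0<\beta<1-\frac1{2\alpha'}+\frac1{2(1+e')}.
\end{equation}
On $E_j$, let $h$ be the largest multiple of $\tau$ not exceeding $r^{1/(1+e')}$. Then $h^{1+e'}\sim r$. A \emph{schedule} is a deterministic choice, for each large $j$, of $\nu\ge c\,\ell_j/h$ nonoverlapping intervals of length $2h$ in $E_j$. The first half $J_i'$ of the $i$-th interval is called \emph{idle}, and its second half $J_i$ is called \emph{active}.

\begin{proposition}\label{prop:shift}
Assume \eqref{eq:eprime}, fix a schedule, and let $\zeta$ be a process with almost surely $\alpha$-H\"older paths. There is a deterministic $g$, smooth for $t>0$ and with $\|g(t)\|_\beta\to0$ as $t\to0$, such that the following holds almost surely for all large $j$.

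For every $x$ there are $d_1,\dots,d_\nu\in[-\pi r,\pi r]$ with this property: if $v$ is continuous on $E_j$, vanishes off the idle intervals and satisfies $\int_{J'_i}v=d_i$ for all $i$, then the solutions of
\[
dx_t=(g(t,x_t)+v_t)\,dt+d\zeta_t
\]
issued from $x+r/2$ and $x$ at time $t_{j+1}$ differ by $r$ at time $t_j$.
\end{proposition}

\begin{proof}
Cut each active interval into $n=h/\tau$ steps. On such a step $S$ set
\[
g(t,x)=j^3\sqrt{h/\tau}\;r\,\chi_S(t)\sin(x/r+\xi_S),
\]
and let $g=0$ elsewhere. Then $\|g(t)\|_\beta\le Cj^3r^{1-\beta}\sqrt{h/\tau}$, which tends to $0$ by \eqref{eq:eprime}. Lemma \ref{lem:step} applies with $\mu=j^3\sqrt{h\tau}$. We put $\sigma=\mu\sqrt n=j^3h$, which also tends to $0$. In the first two steps of the proof the path $\zeta$ is fixed, the phases $\xi_S$ are independent and uniform on $[0,2\pi]$, and $j$ is large depending on $[\zeta]_\alpha$.

\smallskip\noindent
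\emph{Step 1: One active interval.} Let $\Psi_J$ be the solution map over an active interval $J$, and set
\[
\Gamma_J(z)=\max_x\big[\Psi_J(x+z)-\Psi_J(x)\big].
\]
We claim that for some $c_0>0$,
\begin{equation}\label{eq:gain}
\bp\big(\Gamma_J(z)\ge(1+c_0\sigma)z\big)\ge c_0\qquad\text{for all }0<z\le r .
\end{equation}
Start two solutions from $z$ and $0$, and let $zM_i$ be their difference after $i$ steps. The map of one step satisfies $\Psi_\xi(x)=\Psi_0(x+r\xi)-r\xi$, and $\Psi_0(x)-x$ is $2\pi r$-periodic. Hence the average of $\Psi_\xi(x)-x$ over $\xi$ does not depend on $x$. It follows that $M$ is a positive martingale with $M_0=1$.

By Lemma \ref{lem:step}, $|M_{i+1}-M_i|\le2\mu M_i$. Expanding the fourth power gives $\E M_i^4\le(1+C\mu^2)^n\le C$. Burkholder's inequality then yields $\E(M_i-1)^4\le C\sigma^4$ for $i\le n$. In particular $\bp(\frac12\le M_i\le2)\ge\frac12$. On that event, \eqref{eq:step} shows that the conditional variance of $M_{i+1}-M_i$ is at least $c\mu^2$. The variable $Y=M_n-1$ therefore satisfies
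\[
\E Y=0,\qquad \E Y^2\ge c\sigma^2,\qquad \E Y^4\le C\sigma^4 .
\]
From $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$ we get $\E Y_+=\frac12\E|Y|\ge c\sigma$. The Paley--Zygmund inequality for $Y_+$ proves \eqref{eq:gain}.

\smallskip\noindent
\emph{Step 2: One epoch.} The function $x\mapsto\Psi_J(x+z)-\Psi_J(x)$ is continuous and $2\pi r$-periodic, with mean $z$. Hence it takes every value in $[z,\Gamma_J(z)]$. Define
\[
z_0=r/2,\qquad z_i=\min\{\Gamma_{J_i}(z_{i-1}),r\}.
\]
This sequence is nondecreasing, and $z_{i-1}$ is independent of the phases in $J_i$. By \eqref{eq:gain} and Azuma's inequality, outside an event of probability $\exp(-c\nu)$ we have $\Gamma_{J_i}(z_{i-1})\ge(1+c_0\sigma)z_{i-1}$ for at least $c_0\nu/2$ indices. Since $\sigma\nu\ge cj$, this forces $z_\nu=r$ for large $j$.

\smallskip\noindent
\emph{Step 3: Conclusion.} By the Borel--Cantelli lemma, for each $\alpha$-H\"older path and almost every choice of phases, $z_\nu=r$ in all large epochs. Moreover $z_\nu$ is a continuous function of the path and the phases. By Fubini's theorem we can fix deterministic phases for which this holds for almost every path.

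Choose points $y_i$ such that $\Psi_{J_i}(y_i+z_{i-1})-\Psi_{J_i}(y_i)=z_i$. Outside the active intervals the separation does not change. Given $x$, we choose $d_1,d_2,\dots$ in turn, so that the lower solution enters $J_i$ at $y_i$ modulo $2\pi r$. The separation after $J_i$ is then $z_i$, which finishes the proof.
\end{proof}

The simplest way to produce the shifts $d_i$ is an additive control.

\begin{corollary}\label{cor:addlower}
Let $e>0$ and $0<\beta<1-\frac1{2\alpha}+\frac1{2(1+e)}$, and let $\zeta$ be as in Proposition \ref{prop:shift}. There is a deterministic $g$, with the regularity stated there, such that almost surely, for every $y$, the equation
\begin{equation}\label{eq:additive}
dx_t=(g(t,x_t)+u_t)\,dt+d\zeta_t,\qquad x_0=y,
\end{equation}
has several solutions for some $u$ of arbitrarily small $\cac^e$ norm.
\end{corollary}

\begin{proof}
Choose $e'>e$ and $\alpha'<\alpha$ satisfying \eqref{eq:eprime}, and take $\nu=\lfloor\ell_j/2h\rfloor$. On $E_j$, $j\ge j_0$, let $u=\sum_id_ih^{-1}\chi_{J'_i}$. This function has $\cac^e$ norm at most $Crh^{-1-e}\le Ch^{e'-e}$, which is summable in $j$. Apply Proposition \ref{prop:shift} and Lemma \ref{lem:glue} with $j_0$ large.
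\end{proof}

\subsection{Application to relaxed controls}
We now store many shifts in a single measure. We need a weak form of Kashin's theorem \cite{Ka,LV}, whose short proof we include.

\begin{lemma}\label{lem:kashin}
There are $c,C>0$ such that for $N\ge2$ and $n\ge CN\log N$ one can find signs $(s_{il})_{i\le N,\,l\le n}$ with the following property. Every $v\in\R^N$ with $|v|_\infty\le cN^{-1/2}$ can be written as $v_i=\frac1n\sum_ls_{il}w_l$, with $w\in[-1,1]^n$.
\end{lemma}

\begin{proof}
The vectors of that form make up a compact convex set, with support function $\mathfrak h(x)=\frac1n\sum_l|X_l|$, where $X_l=\sum_ix_is_{il}$. Take independent uniform signs. For a unit vector $x$ we have $\E X_l^2=1$ and $\E X_l^4\le3$, so that $\E\min(|X_l|,1)\ge4c$ for a universal $c$. Hoeffding's inequality gives $\bp(\mathfrak h(x)<2c)\le\exp(-8c^2n)$. The function $\mathfrak h$ is $\sqrt N$-Lipschitz, and the unit sphere has a net of mesh $cN^{-1/2}$ with at most $\exp(C'N\log N)$ points. For large $C$, some choice of signs thus gives $\mathfrak h\ge c$ on the sphere. The convex set then contains the Euclidean ball of radius $c$, and hence the stated cube.
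\end{proof}

\begin{proposition}\label{prop:relaxed}
Let $\ep\in(\frac12,1]\cup\{\infty\}$, $e=e(\ep,k)$ and $0<\beta<1-\frac1{2\alpha}+\frac1{2(1+e)}$. Then the first conclusion of Theorem \ref{thm:lower} holds, with measures $\gamma_t$ whose densities lie in $[\frac12,\frac32]$.
\end{proposition}

\begin{proof}
Choose $e'>e$ and $\alpha'<\alpha$ satisfying \eqref{eq:eprime}. Put $D=1/\ep\in[0,2)$, and on $E_j$ set
\[
\eta=h^{1/(k+D)},\qquad N=\lfloor\ell_j\eta^{-k}/4\rfloor,\qquad\lambda=j^{-3}\eta .
\]

\noindent
\emph{Step 1: The schedule.} Place in $E_j$ a number $\lfloor\eta^{-D}\rfloor$ of consecutive \emph{blocks} of length $4Nh\le\ell_j\eta^D$. Fill the middle half of each block with $N$ pairs of idle and active intervals. This is a schedule, since $N\lfloor\eta^{-D}\rfloor\ge c\,\ell_j/h$. Let $g$ be given by Proposition \ref{prop:shift}.

\smallskip\noindent
\emph{Step 2: The measures.} The slab $U_j=E_j\times[0,1]^{k-1}\subset U$ contains $n\ge c\,\ell_j\lambda^{-k}$ disjoint open cubes of side $\lambda$, with lower corners $a^l$. We have $n\ge cj^3N$ and $\log N\le Cj$. Lemma \ref{lem:kashin} therefore supplies signs $s_{il}$ for large $j$.

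Fix a nonzero $\Theta\in\cac_c^\infty((0,1)^k)$ such that $\psi=\partial_1\Theta$ satisfies $|\psi|\le\frac12$. Let $\psi_l(a)=\psi((a-a^l)/\lambda)$, and define $\Theta_l$ in the same way. For $w\in[-1,1]^n$, consider the probability measure
\[
\gamma^w(da)=\Big(1+\sum_lw_l\psi_l(a)\Big)da .
\]
The segment from $\gamma^w$ to $\gamma^{w'}$ solves the continuity equation with flux $\lambda\sum_l(w_l-w'_l)\Theta_l$ in the first coordinate direction. Its densities are at least $\frac12$. Transporting along the corresponding smooth velocity field, we get
\begin{equation}\label{eq:W2}
W_2(\gamma^w,\gamma^{w'})\le C\lambda|w-w'|_\infty .
\end{equation}

\noindent
\emph{Step 3: The drift.} On the $i$-th idle interval $J'_i$ of each block, $1\le i\le N$, set
\[
\varphi(t,a)=\frac\lambda j\,\chi_{J'_i}(t)\sum_ls_{il}\psi_l(a),
\]
and let $\varphi=0$ elsewhere. Since $|\varphi|+|\nabla_a\varphi|\le C/j$ on $E_j$, the drift $b=g+\varphi$ satisfies Hypothesis \ref{hyp:b}. The functions $\psi_l$ have mean zero and disjoint supports, so that
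\[
\int_{J'_i}\int_U\varphi(t,a)\,\gamma^w(da)\,dt=\frac{h\lambda}j\,n\lambda^k\|\psi\|_{L^2}^2\cdot\frac1n\sum_ls_{il}w_l .
\]
By Lemma \ref{lem:kashin}, a single $w$ produces any $N$ prescribed shifts of modulus at most
\[
c\,\frac{h\lambda}j\,n\lambda^kN^{-1/2}\ \ge\ cj^{-6}h\,\eta^{1+k/2}=cj^{-6}h^{1+e}.
\]
For large $j$ this exceeds $\pi r$, because $r\sim h^{1+e'}$. Hence one vector $w$ per block realizes all the shifts required by Proposition \ref{prop:shift}.

\smallskip\noindent
\emph{Step 4: The control.} Suppose first that $\ep\le1$. In each block of an epoch $j\ge j_0$, move the parameter of $\gamma^w$ linearly from $0$ to $w$ during the first quarter. Keep it fixed during the middle half, and bring it linearly back to $0$ during the last quarter. At all other times use Lebesgue measure. Since $Nh\ge cj^{-2}\eta^{1/\ep}$, inequality \eqref{eq:W2} gives, within a block,
\[
W_2(\gamma_s,\gamma_t)\le C\lambda(Nh)^{-\ep}|t-s|^\ep\le Cj^{-1}|t-s|^\ep .
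\]
The control equals Lebesgue measure at the ends of each block. It therefore belongs to $\cv^{\ep,L}$ when $j_0$ is large.

If $\ep=\infty$, each epoch has exactly one block, and hence one vector $w^j$. We use the constant control with density $1+\sum_{j\ge j_0}\sum_lw_l^j\psi^j_l$, where the superscript indicates the epoch. The slabs $U_j$ do not overlap, and $\varphi(t,\cdot)$ is supported in $U_j$ for $t\in E_j$. Thus only $w^j$ affects the drift on $E_j$.

In both cases Lemma \ref{lem:glue} applies, the parameters being the vectors $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For ordinary controls and $0<\ep\le1$, we use either Proposition \ref{prop:sign}, or Corollary \ref{cor:addlower} with $e=\ep$ and $b=g+a_1-\frac12$. For $\ep=0$ we use Proposition \ref{prop:sign} with a small positive exponent. This also covers relaxed controls with $\ep\le\frac12$. If $\ep>\frac12$, then $e(\ep,k)>\frac12$. The maximum defining $\beta_c$ is then its second term, and Proposition \ref{prop:relaxed} applies.
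\end{proof}

\subsection{Loss of regularity of the value}
For the drifts above, $V(s,\cdot)$ is unambiguously defined when $s>0$. With a Lipschitz drift its Lipschitz constant would be bounded in $s$, as in \cite[Proposition 4.8]{CHT}. We show that this bound also fails.

\begin{proposition}\label{prop:value}
Let $\alpha,\beta\in(0,1)$, and consider \eqref{eq:value} with measurable controls and $G=\arctan$. There is $b$ satisfying Hypothesis \ref{hyp:b} with the following property. For every $\alpha$-H\"older path $\zeta$ there is a bounded continuous reward $F(t,\gamma)$, Lipschitz and concave in $\gamma$, such that $\sup_{s>0}\operatorname{Lip}V(s,\cdot)=\infty$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:sign} with a small $\ep$. It gives $b$, an action $a_1=\frac12+u^*_t$ and two solutions $x,x'$. Set
\[
F(t,\gamma)=-\Big|\int_U(a_1-\tfrac12)\,\gamma(da)-u_t^*\Big| .
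\]
Let $\hat V(t,y)=V(t,y+\zeta_t)$ and $\hat g(t,y)=g(t,y+\zeta_t)$. Away from $t=0$ the data are uniformly continuous, and Lipschitz in $y$. In that situation the value is the unique viscosity solution of the Bellman equation \cite[Chapter 4, Theorem 2.5]{YZ}, which reads
\[
\partial_t\hat V+\max_{|u|\le1/2}\big\{u\,\hat g\,\partial_y\hat V-|u-u^*_t|\big\}=0 .
\]
Suppose that $\operatorname{Lip}V(s,\cdot)\le\Lambda$ for all $s>0$. Take $i$ so large that $x'_{t_j}-x_{t_j}=r_j$ for $j\ge i$, and $\Lambda\|g(t)\|_\infty\le1$ for $t\le t_i$. A test function touching $\hat V$ has space derivative at most $\Lambda$ in modulus at the contact point. For $t\le t_i$ the maximum is therefore attained at $u^*_t$, and $\hat V$ is a viscosity solution of $\partial_t\hat V+u^*\hat g\,\partial_y\hat V=0$. By the same uniqueness theorem, $\hat V$ is constant along the characteristics of this equation on $(0,t_i]$. Hence, for $j\ge i$,
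\[
V(t_i,x'_{t_i})-V(t_i,x_{t_i})=V(t_j,x'_{t_j})-V(t_j,x_{t_j})\le\Lambda r_j .
\]
The right hand side tends to $0$. However, the left hand side is positive. Indeed, on $[t_i,1]$ the drift is bounded and Lipschitz uniformly in the control. The trajectories issued from $x_{t_i}<x'_{t_i}$ thus end in a bounded set, in the same order, and at a distance bounded below. Moreover $G'>0$ and $F$ does not depend on the state. This contradiction ends the proof.
\end{proof}

\section{Uniqueness for all controls at once}\label{sec:upper}

We now take $\zeta=B$, an fBm with Hurst parameter $H$. We first forget about controls and consider a general family of drifts. Set $\|f\|_{q,\beta}=(\int_0^1\|f(t)\|_\beta^q\,dt)^{1/q}$.

\begin{hypothesis}\label{hyp:B}
We have $0<\beta<1$ and $e>0$. The set $\cb$ is a deterministic family of continuous functions $f:[0,1]\times\R^m\to\R^m$ with $\sup_t\|f(t)\|_\beta\le K$. For each $q\in[1,\infty)$, its entropy for $\|\cdot\|_{q,\beta}$ at scale $u\le1$ is at most $C_qu^{-1/e}$.
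\end{hypothesis}

\begin{theorem}\label{thm:entropy}
Assume Hypothesis \ref{hyp:B} with $\beta>\beta_c(H,e)$. Almost surely, for every $R$ there is $\Lambda<\infty$ with the following property. For all $f\in\cb$ and $s\in[0,1]$, any two solutions on $[s,1]$ of $dx_t=f(t,x_t)dt+dB_t$ with $|x_s|,|x'_s|\le R$ satisfy
\[
\sup_{t\in[s,1]}|x_t-x'_t|\le\Lambda|x_s-x'_s| .
\]
If the elements of $\cb$ differ only by functions of time, the condition $\beta>1-e/H$ can be dropped.
\end{theorem}

Let us fix the parameters of the proof. Since $\beta>1-\frac1{2H}$, we have $H<\frac12+\beta H$. Choose $H'\in(H,\frac12+\beta H)$, $q\ge4$ and $\eta\in(0,\frac12)$ such that $e_q:=e-1/q>0$ and
\begin{equation}\label{eq:param}
\beta-1-\frac4q+\min\Big\{\frac e{H'},\ \frac1{2H'}-\frac1{2(1+e_q)}\Big\}>2\eta .
\end{equation}
For the last assertion of the theorem, the term $e/H'$ is omitted. We put $\rho=\frac12+\frac\eta4<\frac58$, and at level $j\ge1$ we write
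\[
r=r_j,\qquad\tau=r^{1/H'},\qquad N=\lceil r^{-1/(1+e_q)}\rceil .
\]

\subsection{Averaging along adapted paths}
The drift $f$ may depend on the whole of $B$, so its trajectories need not be adapted. We shall compare them with adapted paths of the following kind.

\begin{lemma}\label{lem:avg}
Let $\bar f$ be deterministic and continuous, with bounded continuous gradient and $\sup_t\|\bar f(t)\|_\beta\le K$. Cut an interval $I\subset[0,1]$ into finitely many deterministic intervals, closed on the left. On each of them let $\bar\theta$ follow the flow $\Phi^{\bar f}$ from a deterministic point. Let $g$ be a deterministic bounded Borel function such that each $g(t,\cdot)$ is continuous with spectrum in $\mathcal A_j$. Then
\[
\Big\|\int_Ig(t,\bar\theta_t+B_t)\,dt\Big\|_{\psi_2}\le C\sqrt\tau\Big(\int_I\|g(t)\|_\infty^2\,dt\Big)^{1/2},
\]
where $C$ depends only on $m,K,\beta,H,H'$.
\end{lemma}

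\begin{proof}
Let $v<t$ in $I$, with $\tau\le t-v\le2\tau$. Let $v'$ be the later of $v$ and the left end of the subinterval containing $t$. Then $\bar\theta_{v'}$ is $\mathcal F_v$-measurable, and so is
\[
\hat\theta=\bar\theta_{v'}+\int_{v'}^t\bar f(u,\bar\theta_{v'}+\E_vB_u)\,du .
\]
Furthermore,
\[
\E_v|\bar\theta_t-\hat\theta|\le K\int_{v'}^t\E_v\big(K(u-v')+|B_u-\E_vB_u|\big)^\beta du\le C\tau^{1+\beta H}.
\]
We replace $\bar\theta_t$ by $\hat\theta$ and use both inequalities in \eqref{eq:heat}. Since $r=\tau^{H'}$ and $H<H'<\frac12+\beta H$, we obtain
\begin{equation}\label{eq:bias}
|\E_vg(t,\bar\theta_t+B_t)|\le C\Big(\frac{\tau^{1+\beta H}}r+\exp\Big(-\frac{c\tau^{2H}}{r^2}\Big)\Big)\|g(t)\|_\infty\le C\sqrt\tau\,\|g(t)\|_\infty .
\end{equation}
Now cut $I$ into intervals $I_0,I_1,\dots$ of length $\tau$, the last one possibly shorter, with left ends $v_i$. Let $Y_i$ be the integral of $g(t,\bar\theta_t+B_t)$ over $I_i$. Then $Y_i^2\le\tau\int_{I_i}\|g(t)\|_\infty^2dt$, which takes care of $Y_0$. The sum $\sum_{i\ge1}\E_{v_{i-1}}Y_i$ is bounded by means of \eqref{eq:bias}. Finally, the variables $Y_i-\E_{v_{i-1}}Y_i$ are martingale differences along even indices, and also along odd indices. Azuma's inequality gives the required bound for both sums.
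\end{proof}

\subsection{Proof of the entropy criterion}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
We work with $\theta=x-B$. Fix an integer $R$, and let $\mathcal D_t$ be the closed ball of radius $R+Kt$ centered at $0$. A solution starting in $\mathcal D_s$ at time $s$ lies in $\mathcal D_t$ at all later times. In Steps 1--3 we assume in addition that the gradients of the $f\in\cb$ are continuous and uniformly bounded. No constant will depend on that bound. Define
\[
M(\ell)=\sup\ (v-u)^{-\rho}\Big|\int_u^v\nabla f\big(t,\Phi^f_{ut}(y)+B_t\big)\,dt\Big|,
\]
where the supremum is over $f\in\cb$, $y\in\mathcal D_u$ and $0<v-u\le\ell$. Call $\ell$ \emph{good} if $M(\ell)\ell^\rho\le c_\rho$. For a good $\ell$, Lemma \ref{lem:young} gives
\begin{equation}\label{eq:jac}
|\nabla\Phi^f_{uv}(y)-\mathrm{Id}|\le\Big(\frac{v-u}\ell\Big)^\rho\le1
\qquad\text{for }f\in\cb,\ y\in\mathcal D_u,\ 0\le v-u\le\ell .
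\end{equation}
Our aim is a lower bound on some good $\ell$.

\smallskip\noindent
\emph{Step 1: A random constant.} Fix $j\ge1$. Choose $\cb_j\subset\cb$, a net of mesh $N^{-e}$ for $\|\cdot\|_{q,\beta}$, with at most $\exp(CN)$ elements. Cut each dyadic interval $I$ with $|I|\ge r^4$ into $N$ equal \emph{windows}. A \emph{reference path} $\bar\theta$ on $I$ is a path as in Lemma \ref{lem:avg}, with $\bar f\in\cb_j$, restarted on each window $J$ from a point of a fixed $r$-net of $\mathcal D_{\min J}$ with at most $Cr^{-m}$ points. There are at most $\exp(CNj)$ pairs $(I,\bar\theta)$.

Let $\mathcal W_I$ be the set of $w:I\to\R^m$ such that
\[
|w|\le4,\qquad|w_v-w_u|\le6\big(|v-u|/|J|\big)^\rho\quad\text{for $u,v$ in the same window $J$}.
\]
Let $\mathcal G_I$ be the set of entries of the matrix functions
\[
(t,x)\longmapsto r^{1-\beta}\,\nabla\Delta_jf(t,x+rw_t),\qquad f\in\cb,\ w\in\mathcal W_I,
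\]
with the norm $\|g\|=(\int_I\|g(t)\|^q_\infty dt)^{1/q}$. By \eqref{eq:LP}, these functions are uniformly bounded. They depend in a Lipschitz way on $f$, for $\|\cdot\|_{q,\beta}$, and on $w$, for the uniform norm, with constants independent of $j$. The entropy of $\mathcal G_I$ at scale $u$ is thus at most $C(u^{-1/e}+Nu^{-1/\rho})$.

On functions with spectrum in $\mathcal A_j$, consider the linear forms
\[
Z_{I,\bar\theta}(g)=|I|^{\frac1q-\frac12}\int_Ig(t,\bar\theta_t+B_t)\,dt,
\qquad\text{and set}\qquad
\Xi_j=\max_{I,\bar\theta}\sup_{g\in\mathcal G_I}|Z_{I,\bar\theta}(g)| .
\]
H\"older's inequality and Lemma \ref{lem:avg} give $|Z_{I,\bar\theta}(g)|\le\|g\|$ and $\|Z_{I,\bar\theta}(g)\|_{\psi_2}\le C\sqrt\tau\|g\|$. We apply Lemma \ref{lem:chain} with $u_0=\tau^{\min(e,1/2)}$. Since $\rho>\frac12$, the function $u^{-1/(2\rho)}$ is integrable at $0$, and we get
\[
\E\,\Xi_j\le C\Big(u_0+\sqrt{\tau Nj}+\sqrt\tau\int_{u_0}^Cu^{-1/(2e)}du\Big)\le Cj\big(\tau^e+\sqrt{\tau N}\big).
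\]
If the elements of $\cb$ differ only by functions of time, then $\nabla\Delta_jf$ does not depend on $f$. The term $u^{-1/e}$ is then absent, and the choice $u_0=\sqrt\tau$ removes $\tau^e$. In both cases \eqref{eq:param} yields
\begin{equation}\label{eq:Xi}
\E\,\Xi\le C,\qquad\text{where}\quad\Xi=1+\sum_{j\ge1}r_j^{\beta-1-4/q-\eta}\,\Xi_j .
\end{equation}

\noindent
\emph{Step 2: If $\ell$ is good, then $M(\ell)\le C_1\Xi$.} Let $I$ be dyadic with $|I|\le\ell$. Let $\theta$ be a trajectory on $I$ of some $f\in\cb$, started in $\mathcal D_{\min I}$. We estimate
\[
A^j=\int_I\nabla\Delta_jf(t,\theta_t+B_t)\,dt .
\]
If $j=0$ or $|I|<r^4$, then \eqref{eq:LP} and $\rho<\frac58$ give $|A^j|\le Cr^{-1}|I|\le Cr^{1/2}|I|^\rho$.

Otherwise, choose $\bar f\in\cb_j$ within $N^{-e}$ of $f$. Let $\bar\theta$ be a reference path with drift $\bar f$ which is within $r$ of $\theta$ at the start of each window. Put $w=(\theta-\bar\theta)/r$. For $u<v$ in a window $J$, relations \eqref{eq:AG} and \eqref{eq:jac} give
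\[
|\bar\theta_v-\Phi^f_{uv}(\bar\theta_u)|\le2N^{-e}(v-u)^{1-1/q}\le2r\Big(\frac{v-u}{|J|}\Big)^\rho .
\]
Here we used $\rho\le1-1/q$, $|J|\le1/N$ and $N^{-1-e_q}\le r$. Next, $\theta_v=\Phi^f_{uv}(\theta_u)$, the set $\mathcal D_u$ is convex, and $|J|\le\ell$. Another use of \eqref{eq:jac} therefore shows that
\[
|w_v-w_u|\le(|w_u|+2)\Big(\frac{v-u}{|J|}\Big)^\rho .
\]
Taking $u=\min J$ gives $|w|\le4$, and then $w\in\mathcal W_I$. By the definition of $\Xi_j$, and since $|I|\ge r^4$,
\[
|A^j|\le Cr^{\beta-1}|I|^{\frac12-\frac1q}\,\Xi_j\le Cr^{\beta-1-4/q-\eta}\,\Xi_j\,|I|^\rho .
\]
Summing over $j$, we find $|\int_I\nabla f(t,\theta_t+B_t)dt|\le C\,\Xi\,|I|^\rho$. Up to its endpoints, any interval is a union of nonoverlapping dyadic intervals, with at most two of each length. This proves the claim, with a deterministic $C_1\ge1$.

\smallskip\noindent
\emph{Step 3: Bootstrap.} Let $\ell_*=(c_\rho/(2C_1\Xi))^{1/\rho}$. All small $\ell$ are good, because the gradients are bounded. Moreover $M(2\ell)\le2M(\ell)$. If $\ell$ is good and $2\ell\le\ell_*$, Step 2 thus gives
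\[
M(2\ell)(2\ell)^\rho\le2C_1\Xi\,\ell_*^\rho=c_\rho ,
\]
so that $2\ell$ is good. Starting from $2^{-i}\ell_*$ with $i$ large, we conclude that $\ell_*$ is good. By \eqref{eq:jac} and the chain rule,
\begin{equation}\label{eq:apriori}
|\nabla\Phi^f_{st}(y)|\le2^{1+1/\ell_*}\qquad\text{for all }f\in\cb,\ s\le t,\ y\in\mathcal D_s .
\end{equation}

\noindent
\emph{Step 4: Removing the smoothness assumption.} By \eqref{eq:LP}, after enlarging the constants, $\cb$ and all the families $S_n\cb$ satisfy Hypothesis \ref{hyp:B} with the same $K$ and $C_q$. Steps 1--3 apply to $S_n\cb$, and produce random constants $\Xi^{(n)}$. By \eqref{eq:Xi} and Fatou's lemma, $\liminf_n\Xi^{(n)}<\infty$ almost surely. Along a random subsequence, the right hand side of \eqref{eq:apriori} is therefore bounded by some $\Lambda<\infty$.

Let $\theta$ be any solution for some $f\in\cb$, with $\theta_s\in\mathcal D_s$. Along that subsequence, \eqref{eq:AG} and \eqref{eq:LP} give
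\[
|\theta_t-\Phi^{S_nf}_{st}(\theta_s)|\le C\Lambda r_n^\beta .
\]
Since $\Phi^{S_nf}_{st}$ is $\Lambda$-Lipschitz on $\mathcal D_s$, any two such solutions satisfy $|\theta_t-\theta'_t|\le\Lambda|\theta_s-\theta'_s|$. Finally we intersect these events over all integers $R$, and recall that the path $B$ is bounded.
\end{proof}

For additive controls we obtain an exact threshold at every order of smoothness.

\begin{corollary}\label{cor:additive}
Let $\zeta=B$, $e>0$, $0<\beta<1$, and set $\beta_*=1-\frac1{2H}+\frac1{2(1+e)}$. Consider \eqref{eq:additive} in $\R^m$, for a deterministic continuous $g$ with $\sup_t\|g(t)\|_\beta<\infty$. If $\beta>\beta_*$, then almost surely uniqueness holds for all $y$ and all $u\in\cac^e$. If $\beta<\beta_*$, there is such a $g$ for which, almost surely, uniqueness fails for some $u\in\cac^e$.
\end{corollary}

\begin{proof}
Apply the last assertion of Theorem \ref{thm:entropy} to $\{g+u:\|u\|_{\cac^e}\le L\}$, for integer $L$. The second statement is Corollary \ref{cor:addlower}, with $\alpha<H$ close to $H$.
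\end{proof}

In particular, the null set in Davie's theorem cannot be chosen to serve all $\cac^n$ perturbations of the Brownian path, however large the integer $n$ is.

\subsection{Application to the control problem}
It remains to bound the entropy of the drifts generated by relaxed controls.

\begin{proposition}\label{prop:entropy}
Let $b$ satisfy Hypothesis \ref{hyp:b} and vanish for $x$ outside a ball. Let $\ep\in(0,1]\cup\{\infty\}$, $0<\beta'<\beta$ and $0<e'<e(\ep,k)$. Then $\{b^\gamma:\gamma\in\cv^{\ep,L}\}$ satisfies Hypothesis \ref{hyp:B} with exponents $\beta'$ and $e'$.
\end{proposition}

\begin{proof}
Only the entropy bound needs a proof, and we may assume $q>m/(\beta-\beta')$. Put $D=1/\ep$.

\smallskip\noindent
\emph{Step 1: Discretization.} At level $i\ge0$, cut $[0,1]$ into intervals of length $2^{-\lceil iD\rceil}$, and cut $U$ into cubes of side $2^{-i}$. Define $\gamma^i$ by freezing $\gamma$ at the left end of each time interval and moving the mass of each cube to its center. Then $W_1(\gamma^i_t,\gamma_t)\le C2^{-i}$. Integrating the second inequality of Hypothesis \ref{hyp:b} against a coupling, we get $\|b^{\gamma^i}(t)-b^\gamma(t)\|_\beta\le C2^{-i}$. Let $\delta=2^{-n}$ and $0\le i_0\le n$. Up to an error $C\delta$, the drift $b^\gamma$ equals
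\[
b^{\gamma^{i_0}}+\sum_{i_0<i\le n}\big(b^{\gamma^i}-b^{\gamma^{i-1}}\big).
\]
The control $\gamma^{i_0}$ is described by at most $C2^{i_0(D+k)}$ weights. Rounding them to multiples of $\delta2^{-i_0k}$ approximates the first term within $K\delta$, using at most $\exp(Cn2^{i_0(D+k)})$ functions.

\smallskip\noindent
\emph{Step 2: Sampling.} Fix $i_0<i\le n$ and a time interval $T$ of level $i$. Both $\gamma^i$ and $\gamma^{i-1}$ are constant on $T$. They have a coupling $\Pi$ with $\sum|a-a'|\Pi(a,a')\le C_02^{-i}$. For $a\ne a'$, let the random function $X$ equal
\[
C_02^{-i}\,\frac{b(\cdot,\cdot,a)-b(\cdot,\cdot,a')}{|a-a'|}
\qquad\text{with probability}\qquad\frac{|a-a'|\,\Pi(a,a')}{C_02^{-i}},
\]
and let $X=0$ with the remaining probability. Then $\E X=b^{\gamma^i}-b^{\gamma^{i-1}}$ on $T$, and $\|X(t)\|_\beta\le C2^{-i}$. Moreover $X$ takes its values in a set of at most $1+4^{ik}$ functions, which does not depend on $\gamma$.

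Let $Q$ be the difference between $\E X$ and the average of $4^{n-i}$ independent copies of $X$. Hoeffding's inequality gives
\[
\E|Q(t,x)|^q\le C\delta^q,\qquad\E|Q(t,x)-Q(t,x')|^q\le C\delta^q|x-x'|^{\beta q}.
\]
Since $Q(t,\cdot)$ vanishes outside a fixed ball, Kolmogorov's continuity estimate yields $\E\|Q(t)\|^q_{\beta'}\le C\delta^q$. Hence some realization satisfies $\int_T\|Q(t)\|_{\beta'}^qdt\le C\delta^q|T|$. We do this on every $T$. The term of level $i$ is then approximated within $C\delta$ for $\|\cdot\|_{q,\beta'}$, using at most $\exp(Cn2^{iD}4^{n-i})$ functions.

\smallskip\noindent
\emph{Step 3: Conclusion.} The entropy at scale $Cn2^{-n}$ is at most
\[
Cn\Big(2^{i_0(D+k)}+\sum_{i_0<i\le n}2^{iD}4^{n-i}\Big).
\]
If $D\ge2$, the choice $i_0=0$ gives $Cn^22^{nD}$. If $D<2$, the choice $i_0=\lceil2n/(k+2)\rceil$ gives $Cn^22^{2n(D+k)/(k+2)}$. In both cases the bound is $Cn^22^{n/e(\ep,k)}$. The powers of $n$ are absorbed because $e'<e(\ep,k)$.
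\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Solutions exist by Peano's theorem. For a given path, those starting in a bounded set remain in a bounded set, whatever the control. Using countably many smooth cutoffs, we may thus assume that $b$ vanishes outside a ball. We may also take $L$ to be an integer. Choose positive $\beta'<\beta$ and $e'<e(\ep,k)$ with $\beta'>\beta_c(H,e')$. Proposition \ref{prop:entropy} and Theorem \ref{thm:entropy} then give the result for relaxed controls.

For ordinary controls, the map $a_\cdot\mapsto b(\cdot,\cdot,a_\cdot)$ is Lipschitz from the uniform norm to $\|\cdot\|_{q,\beta}$. Hypothesis \ref{hyp:B} therefore holds with $e=\ep$ if $\ep\le1$, and with every $e>0$ for constant actions. Theorem \ref{thm:entropy} applies again.
\end{proof}

We close by extending to H\"older drifts the existence of an optimizer and the space regularity of the value \cite[Propositions 4.4 and 4.8]{CHT}.

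\begin{corollary}\label{cor:value}
Under the assumptions of the first part of Theorem \ref{thm:upper}, the following holds almost surely. Let $F$ and $G$ be any bounded continuous rewards, uniformly Lipschitz in $x$, and let $L>0$. Then the supremum \eqref{eq:value} over $\cv^{\ep,L}$ is attained, and $V(s,\cdot)$ is locally Lipschitz uniformly in $s$.
\end{corollary}

\begin{proof}
The Lipschitz bound follows from the one in Theorem \ref{thm:upper}, which is uniform in $\gamma$. By the Arzel\`a--Ascoli theorem, a maximizing sequence of controls and the corresponding trajectories converge uniformly along a subsequence. The limiting trajectory solves the state equation for the limiting control, and is its only solution. The rewards converge by dominated convergence.
\end{proof}

\end{document}
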